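# When Wasserstein Does Not Flow: Generative Modeling of Distributions from Sampling Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein flow matching generates a random probability measure by moving a cloud of $N$ particles. It is justified as the discretization of a deterministic flow on Wasserstein space, whose well-posedness has so far been assumed. We show that this flow typically does not exist, and we determine what the particle algorithm computes instead. On any closed Riemannian manifold, pair a source law carried by a compact set of smooth densities independently with a Baire-generic data law. The marginal field then has exactly one Lagrangian representation, which branches at time zero. The particle sampler converges to it, so the generated measure is asymptotically independent of the noise measure. For a $k$-parameter source, no flow exists for any data law of dimension greater than $k$. The missing randomness comes from the discretization. For regular transport rules, on the time scale $N^{-1/2}$, the empirical process of the cloud follows an explicit Gaussian flow-matching ODE. For a fixed source and arbitrary data, or a parametric source and a generic training set, the long-time limit of this ODE determines the output. With two training measures, the generator is a score test applied to its own noise cloud.

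## 1 Introduction

A tissue sample, a conformational ensemble and a shape are each described by a probability measure. A generative model for such data must therefore produce a random measure. Wasserstein flow matching [2], its Riemannian version RWEFM [1] and its nested generalization [3] do this by learning a vector field on the Wasserstein space. One draws a noise measure $\mu$, represents it by $N$ independent particles, and integrates the field.

The accepted explanation is that the field generates a flow $\Phi_t$ on the space of measures and that the particles approximate $\Phi_t(\mu)$. All variability of the output would then come from $\mu$. For this reason RWEFM randomizes the mean and covariance of its noise [1, Appendix D.1]. The explanation requires trajectories to be unique, and in [1–3] this property, or a regularity condition meant to ensure it, is a hypothesis.

We show that the hypothesis fails and that the method nevertheless generates the right law. Trajectories leave $\mu$ in many directions. The particle system chooses among them by amplifying the $O(N^{-1/2})$ error between the cloud and $\mu$. The latent variable of the model is thus the empirical process of the noise cloud.

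**Contributions.** **(i)** We identify the many-particle limit of the sampler for generic data, and prove that it is not a flow (Theorem 3.1). **(ii)** For parametric sources we rule out a flow for every data law of dimension larger than the number of parameters. For generic training sets we show that the output can be read off at any time much larger than $N^{-1/2}$ (Theorem 3.2). **(iii)** For regular rules we derive the dynamics at times of order $N^{-1/2}$, and with it a limit formula for the generator (Theorem 3.3).

## 2 Background and Related Work

### 2.1 Optimal Transport on Riemannian Manifolds

Let $\mathcal M$ be a closed connected Riemannian manifold of dimension $d$, and let $\mathcal P$ be its compact space of probability measures with the metric $W_2$. Write $\mathcal P^\infty$ for the smooth positive densities with the $C^\infty$ topology. We identify measures with their densities.

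For $\mu\in\mathcal P^\infty$ and $\nu\in\mathcal P$ there is a $\frac12d_g^2$-concave potential $\varphi$, unique up to a constant, such that $b=-\nabla\varphi$ satisfies $\exp(b)_\#\mu=\nu$ [7]. We call $b$ the *McCann field*. The curve $t\mapsto\exp(tb)_\#\mu$ is the only constant-speed geodesic from $\mu$ to $\nu$. The McCann field from $\mu$ to its point at time $t$ is $tb$ [8].

Fix an integer $q>d/2+2$ and let $\mathsf H=H^{-q}(\mathcal M)$, with norm $\|\cdot\|$. We write $\langle\xi,f\rangle$ for the pairing with $H^q$. The map $x\mapsto\delta_x$ is $C^2$ into $\mathsf H$, and $\mathcal P$ is a compact convex subset of $\mathsf H$. The empirical measure of $z\in\mathcal M^N$ is denoted $\hat z$.

### 2.2 Flow Matching with Particles and with Measures

Throughout, the source law $\mathbb P_0$ is carried by a compact set $\mathcal S\subset\mathcal P^\infty$. The data law is $\mathbb P_1$, and $\Pi$ is a coupling of the two.

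**Training paths.** Draw $(\mu,\nu)\sim\Pi$ and then $X=(x_1,\dots,x_N)$ iid from $\mu$. Let $\omega$ be auxiliary randomness, such as a sample from $\nu$, independent of $X$ given $(\mu,\nu)$. A *rule* assigns vectors $B_i\in T_{x_i}\mathcal M$, measurably in $(\mu,\nu,X,\omega)$, with $|B_i|\le D$ for a constant $D$. The training cloud is
$$X_t=\big(\exp_{x_i}(tB_i)\big)_{i\le N}.$$
The rule is *consistent* if there are Borel fields $b_{\mu,\nu}$, bounded by $D$, with
$$\mathbb E\,\frac1N\sum_i|B_i-b_{\mu,\nu}(x_i)|\to0 .$$
We then set
$$\gamma_t=\gamma_t^{\mu,\nu}=\exp(tb_{\mu,\nu})_\#\mu,\qquad \eta_{\mu,\nu}=\dot\gamma_0=-\operatorname{div}(\mu b_{\mu,\nu})\in\mathsf H .$$
The law of large numbers gives $\hat X_t\to\gamma_t$ and $\frac{d}{dt}\hat X_t|_{t=0}\to\eta_{\mu,\nu}$ in probability. A consistent rule is *optimal* if $b_{\mu,\nu}$ is the McCann field. Section 4 checks these properties for the rules in use.

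**Samplers.** The flow-matching loss is minimized by $v^N_t(z)=\mathbb E[\dot X_t\mid X_t=z]$. An *$N$-sampler* is a random absolutely continuous curve $Z$ in $\mathcal M^N$ such that

- $\dot Z_t=v_t^N(Z_t)$ for almost every $t$, and
- $Z_t$ has the law of $X_t$ for every $t$.

One always exists by the superposition principle [9, Theorem 8.2.1]. When the ODE is well posed, it is the ODE's flow. We write $\zeta^N_t=\hat Z_t$, and we realize $\mu$ on the same probability space, with $(\mu,Z_0)$ distributed as $(\mu,X)$.

For an optimal rule, let $V_t(\rho)$ be the conditional expectation of the Eulerian velocity of $\gamma$ given $\gamma_t=\rho$. This is the marginal field of [1]. An *$\infty$-sampler* is a random continuous curve $\zeta=\zeta^\infty$ in $\mathcal P$ that has the one-time marginals of $\gamma$ and solves
$$\partial_t\zeta_t+\operatorname{div}\big(\zeta_tV_t(\zeta_t)\big)=0.$$
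One exists by [4] and [1, Appendix C.1]. A *Wasserstein flow* is an $\infty$-sampler that is a measurable function of $\zeta_0$. This is the object that [1] obtains from its uniqueness hypothesis.

### 2.3 Related Work

**Validity of Wasserstein flow matching.** The continuity equation for the marginal field is established in [1, 3]. Pinzi and Savaré [4] prove superposition in general, and uniqueness for Lipschitz nonlocal fields. None of these works decides whether the flow-matching field has unique trajectories, or relates the particle sampler to it as $N\to\infty$.

**Obstructions and early times.** Mutual singularity of conditional paths is a known difficulty in Hilbert spaces [10], and the splitting of mass is a known obstruction in finite dimensions [11]. Closest in spirit is the experimental work of Hui et al. [5]. They observe large Jacobians near $t=0$ for point-cloud flows with optimal pairings, and attribute them to the similarity of all noise clouds. Our results make that intuition precise. Short windows in which a class is chosen appear in diffusion models under the name speciation [12]. The survival of vanishing noise in a non-unique limit is called spontaneous stochasticity [13].

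**Tools.** We use Le Cam's local asymptotic normality [14], the Jensen argument behind rectified flow [15], and the stability theorem of Kitagawa, Letrouit and Mérigot [6]. The limiting equation is a form of the probability-flow ODE [16].

## 3 The Many-Particle Limit

### 3.1 The Limit Branches at Time Zero

Call a tuple $(\nu_1,\dots,\nu_n)$ *separated* if the McCann geodesics satisfy
$$\gamma_t^{\mu,\nu_j}\ne\gamma_t^{\mu',\nu_l}\qquad\text{for all } j\ne l,\ \ \mu,\mu'\in\mathcal S,\ \ t\in(0,1].$$

**Theorem 3.1 (Branching).** *For every $n$, the separated tuples are residual in $\mathcal P^n$. Let the rule be optimal, and assume one of the following.*

*(a) $\mathbb P_0$ is a Dirac mass.*

*(b) $\mathbb P_1$ is carried by a separated tuple.*

*(c) $\Pi=\mathbb P_0\otimes\mathbb P_1$, and $\mathbb P_1$ belongs to a certain dense $G_\delta$ set of laws on $\mathcal P$, which depends only on $\mathbb P_0$.*

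*Then every $\infty$-sampler has the law of the training path $\gamma^{\mu,\nu}$ with $(\mu,\nu)\sim\Pi$. Every sequence of $N$-samplers converges to this path in law, in $C([0,1];\mathcal P)$. In particular $(\mu,\zeta^N_1)\Rightarrow\Pi$, and a Wasserstein flow exists if and only if $\Pi$ is concentrated on the graph of a map.*

The proof is in Appendix A. The source may be infinite-dimensional, and no regularity of the optimal maps is needed. Under independent pairing, the output is asymptotically independent of the noise measure, even when it is a deterministic function of the noise cloud.

### 3.2 Parametric Sources

The source is *parametric* if $\mathcal S=\{\mu_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^k$ is compact and, on a neighborhood of $\Theta$,

- the density $\mu_\theta(x)$ is jointly smooth and positive;
- $\theta\mapsto\mu_\theta$ is injective;
- $\mathcal T_\theta=\operatorname{span}\{\partial_l\mu_\theta\}$ has dimension $k$.

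The case $k=0$ is a single source measure. We write $\theta$ for $\mu_\theta$ in subscripts.

Lemma B.1 constructs a smooth map $F:\mathsf H\to\mathsf H$ that vanishes on $\mathcal S$ and whose derivative $\mathsf P_\theta=DF(\mu_\theta)$ is a projection with kernel $\mathcal T_\theta$. For $k=0$ it is $F(\rho)=\rho-\mu$. The quantity
$$A^N_t=F(\zeta_t^N)/t$$
is the average velocity with which the sampler has left the source family. A tuple is in *general position* if it is separated and $\eta_{\theta,\nu_j}-\eta_{\theta,\nu_l}\notin\mathcal T_\theta$ for all $\theta\in\Theta$ and $j\ne l$.

**Theorem 3.2 (Early selection).** *Let the source be parametric. Tuples in general position are residual both in $\mathcal P^n$ and in $(\mathcal P^\infty)^n$. Moreover:*

*(i) For every rule and every $N$-sampler, including $N=\infty$,*
$$\mathbb E\|A^N_t-A^N_u\|\le C\Big(t+\frac1{u\sqrt N}\Big),\qquad 0<u<t\le1. \tag{1}$$

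*(ii) Let the rule be optimal and $\Pi=\mathbb P_0\otimes\mathbb P_1$. If a Wasserstein flow exists, then $\mathbb P_1$ is carried by a Lipschitz image of a bounded subset of $\mathbb R^k$. In particular, it is carried by a set of Hausdorff dimension at most $k$.*

*(iii) Let the rule be optimal. Assume that $k=0$, or that $\mathbb P_1$ is carried by a tuple in general position. There is a continuous map $\Lambda:\Theta\times\mathsf H\to\mathcal P$ such that, whenever $t_N\to0$ and $t_N\sqrt N\to\infty$,*
$$W_2\big(\zeta_1^N,\Lambda(\theta,A^N_{t_N})\big)\to0\quad\text{in probability.}$$

The proof is in Appendix B. Part (ii) involves no genericity. It also does not follow from counting dimensions, because a merely measurable flow could raise dimension.

### 3.3 The Gaussian Layer

Let $K=\operatorname{supp}\mathbb P_1$. We call the model *regular* if the source is parametric, $B_i=b^N(x_i;X)$ for a vector field $b^N(\cdot\,;X)$ that may also depend on $(\theta,\nu,\omega)$, and the following hold.

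- **(R0)** $\Pi=w(\theta,\nu)\,d\theta\,\mathbb P_1(d\nu)$, where $w$ is continuous and vanishes for $\theta$ outside a compact subset of the interior of $\Theta$. For $k=0$ this means $w=1$.
- **(R1)** In every $C^l$ norm, $b_{\theta,\nu}$ is continuous on $\Theta\times K$ and uniformly Lipschitz in $\theta$.
- **(R2)** The fields $b^N(\cdot\,;X)$ are uniformly bounded in every $C^l$. For each $(\theta,\nu)$ they converge uniformly to $b_{\theta,\nu}$ in probability.
- **(R3)** $b^N$ is $C^1$ in $(x,X)$, and $|\partial_{x_j}b^N(x;X)|\le C/N$.

Write $\|\cdot\|_\theta$ for the norm of $L^2(\mu_\theta)$ and put $\sigma_\theta=\nabla_\theta\log\mu_\theta$. Decompose orthogonally in $L^2(\mu_\theta)$:
$$h_{\theta,\nu}:=\eta_{\theta,\nu}/\mu_\theta=h^\perp_{\theta,\nu}+a(\theta,\nu)\cdot\sigma_\theta .$$
For $s\ge0$ and $\xi\in\mathsf H$ define
$$\ell_{\theta,\nu}(s,\xi)=\exp\Big(s\langle\xi,h^\perp_{\theta,\nu}\rangle-\tfrac{s^2}2\|h^\perp_{\theta,\nu}\|_\theta^2\Big),$$
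$$m_\theta(s,\xi)=\frac{\int\eta_{\theta,\nu}\,\ell_{\theta,\nu}(s,\xi)\,w(\theta,\nu)\,d\mathbb P_1(\nu)}{\int\ell_{\theta,\nu}(s,\xi)\,w(\theta,\nu)\,d\mathbb P_1(\nu)} .$$
We set $m_\theta=0$ when the denominator vanishes. The function $m_\theta(s,\cdot)$ is bounded, is $Cs$-Lipschitz, and is invariant under translation by $\mathcal T_\theta$. Hence the equation
$$\partial_s\Xi_\theta(s,\xi)=m_\theta\big(s,\Xi_\theta(s,\xi)\big),\qquad\Xi_\theta(0,\xi)=\xi \tag{2}$$
has a unique global solution.

Given $\theta$, let $G$ be the centered Gaussian element of $\mathsf H$ with $\operatorname{Var}\langle G,f\rangle=\operatorname{Var}_{\mu_\theta}f$. The drift $m_\theta$ is the posterior mean of $\eta_{\theta,\nu}$ when $G+s\eta_{\theta,\nu}$ is observed modulo $\mathcal T_\theta$. So (2) is ordinary Gaussian flow matching, from white noise to the initial directions of the training paths.

**Theorem 3.3 (Scaling limit of the generator).** *Let the model be regular, and set $\xi^N_s=\sqrt N\big(\zeta^N_{s/\sqrt N}-\mu_\theta\big)$.*

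*(i) For every $S<\infty$,*
$$\sup_{s\le S}\big\|\xi_s^N-\Xi_\theta(s,\xi^N_0)\big\|\to0\quad\text{in probability.}$$

*(ii) Under the hypotheses of Theorem 3.2(iii), the limit*
$$\Psi(\theta,G)=\lim_{s\to\infty}\Lambda\big(\theta,\ \mathsf P_\theta\Xi_\theta(s,G)/s\big)$$
*exists in probability. It depends on $G$ only modulo $\mathcal T_\theta$, and*
$$(\theta,\ \xi_0^N,\ \zeta_1^N)\ \Rightarrow\ \big(\theta,\ G,\ \Psi(\theta,G)\big).$$

The proof is in Appendix C. The output is therefore a function of $\theta$ and of the goodness-of-fit residual of the noise cloud.

## 4 Results for Specific Algorithms

### 4.1 The rules in use satisfy the hypotheses

**Proposition 4.1.**

*(a) For the cost $\frac12d_g^2$ and any $\mathbb P_1$, the following rules are optimal: the population McCann field, exact assignment, and the Riemannian entropic map or the sampled map of [1] with $\varepsilon_N\to0$.*

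*(b) At fixed $\varepsilon>0$ the Riemannian entropic map is consistent. If the cost is smooth and $B_i=-\nabla\hat f(x_i)$, where $\hat f$ is the empirical Sinkhorn potential, then (R1)–(R3) hold for every parametric source and every $\mathbb P_1$.*

*(c) On round spheres and flat tori, the population McCann rule satisfies (R1)–(R3) for every parametric source, provided $K$ is a compact subset of $\mathcal P^\infty$.*

The proof is in Appendix D. The population rule is the $N$-particle Monte Carlo version of the RWEFM objective. In case (c), with (R0), all three theorems apply to it, for a single source or for a generic smooth training set.

They also apply to a Sinkhorn-based algorithm at fixed $\varepsilon$, with arbitrary data. Take the flat torus, one source $\mu$, and the cost $\sum_l(1-\cos(x_l-y_l))$. The population potential has Hessian at most the identity, so $b_{\mu,\nu}$ is the McCann field from $\mu$ to $\nu^\varepsilon=\exp(b_{\mu,\nu})_\#\mu$. Regard $\nu^\varepsilon$ as the datum and absorb $\nu$ into $\omega$. The rule is then optimal. It is still regular, since $b\mapsto\exp(b)_\#\mu$ is a continuous injection on the compact set of these fields.

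### 4.2 With two training measures the generator is a score test

**Corollary 4.2.** *In Theorem 3.3(ii), let $\Pi=\mathbb P_0\otimes(p\delta_{\nu_1}+(1-p)\delta_{\nu_2})$ with $0<p<1$. Put $\Delta=h^\perp_{\theta,\nu_1}-h^\perp_{\theta,\nu_2}$. With probability tending to one, the sampler started at $(x_1,\dots,x_N)$ ends near $\nu_1$ if*
$$\frac1{\sqrt N}\sum_{i}\Delta(x_i)>z_{1-p}\,\|\Delta\|_\theta,$$
*and near $\nu_2$ otherwise. Here $z_{1-p}$ is the standard normal quantile.*

*Proof.* The weights in $m_\theta$ depend on $\xi$ only through $\langle\xi,\Delta\rangle$. So $y_s=\langle\Xi_\theta(s,G),\Delta\rangle$ solves a scalar ODE, and is increasing in $y_0$. By Appendix C.3, $y_s/s\to\langle\eta_{\theta,\Psi},\Delta\rangle$ in probability. The value for $\Psi=\nu_1$ exceeds the value for $\Psi=\nu_2$ by $\|\Delta\|_\theta^2>0$. Given $\theta$, the event $\{\Psi=\nu_1\}$ is therefore almost surely an upper half-line in $y_0\sim\mathcal N(0,\|\Delta\|_\theta^2)$. Its probability is $p$ by Theorem 3.1. The joint convergence in Theorem 3.3(ii) finishes the proof. ∎

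This is Neyman's $C(\alpha)$ test [17] at level $p$. The generator outputs $\nu_1$ exactly when the test falsely rejects the noise model in the direction of $\nu_1$.

## 5 Discussion

In the regimes above, Wasserstein flow matching is asymptotically correct, but its limit is not a flow of measures. At the optimum of the loss, a single source measure is enough to generate every data law. The choice of output is made in a window of length $N^{-1/2}$, where the velocity changes by order one when the cloud changes by order $N^{-1/2}$. This suggests concentrating training times and integration steps in that window.

Our theorems concern the exact minimizer of the loss, exact integration, compactly supported source laws, and pairings made at the level of measures. They do not say whether hierarchical noise helps a trained network. Theorem 3.3 is not proved for exact assignment, or for empirical entropic maps whose cost is singular at the cut locus. For those rules the microscopic arrangement of the particles may carry further information about the target.

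## Appendix A. The Macroscopic Limit

In this appendix $b_{\mu,\nu}$ is always the McCann field.

### A.1 Generic training sets are separated

**Lemma A.1.** *For each $\mu\in\mathcal P^\infty$ there is $C_\mu$ such that, for all $\mu'\in\mathcal P^\infty$ and $\rho,\rho'\in\mathcal P$,*
$$\|b_{\mu,\rho}-b_{\mu',\rho'}\|_{L^1}\le C_\mu\big(W_1(\rho,\rho')+\|\mu-\mu'\|_\infty\big)^{1/4}. \tag{3}$$

*Proof.* By [6, Corollary 1.3], the potentials from $\mu$, normalized to have $\mu$-mean zero, satisfy
$$\|\varphi_{\mu,\rho}-\varphi_{\mu,\rho'}\|_{L^2(\mu)}\le C_\mu W_1(\rho,\rho')^{1/2}.$$
Potentials are uniformly Lipschitz and semiconcave, so their Hessians are measures of uniformly bounded mass. Mollifying the difference $u$ of two potentials at scale $\tau$ gives $\|\nabla u\|_{L^1}\le C(\|u\|_{L^1}/\tau+\tau)$. Optimizing $\tau$ proves (3) for $\mu'=\mu$.

In general, $b_{\mu',\rho'}$ is also the McCann field from $\mu$ to $\rho''=\exp(b_{\mu',\rho'})_\#\mu$, and $W_1(\rho'',\rho')\le C\|\mu-\mu'\|_\infty$. ∎

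For $\mu,\mu'\in\mathcal S$ and fields bounded by $R$, we also have
$$W_1\big(\exp(u)_\#\mu,\exp(u')_\#\mu'\big)\le C_R\big(\|u-u'\|_{L^1}+\|\mu-\mu'\|_\infty\big). \tag{4}$$
Thus $\gamma_t^{\mu,\nu}$ and $\eta_{\mu,\nu}$ are jointly continuous in their arguments. Put $\mathcal S_m=\{\mu\in\mathcal S:C_\mu\le m\}$.

**Lemma A.2.** *Separated tuples are residual in $\mathcal P^n$. For a parametric source they are also residual in $(\mathcal P^\infty)^n$.*

*Proof.* Fix $\delta>0$. By compactness, the pairs $(\nu,\nu')$ for which $\gamma_t^{\mu,\nu}=\gamma_t^{\mu',\nu'}$ for some $t\ge\delta$ and $\mu,\mu'\in\mathcal S$ form a closed set. It suffices to show that, for fixed $\nu'$, the set of such $\nu$ is meager. The closed set then has empty interior, and we take a countable union over $\delta$ and over pairs of indices.

If $\gamma_t^{\mu,\nu}=\rho:=\gamma_t^{\mu',\nu'}$, then $tb_{\mu,\nu}=b_{\mu,\rho}$. Hence
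$$\nu=\exp(b_{\mu,\rho}/t)_\#\mu .$$
By (3) and (4), the right side is a $\frac1{16}$-Hölder function of $(t,\mu,\mu')\in[\delta,1]\times\mathcal S_m^2$, with values in $(\mathcal P,W_1)$.

The set $\mathcal S$ is bounded in every $C^l$. Its metric entropy in the sup norm at scale $\tau$ is therefore $O(\tau^{-\kappa})$ for every $\kappa>0$ [18]. The same holds for these Hölder images and for their closures.

On the other hand, every nonempty open subset of $\mathcal P$ has entropy at least $c\tau^{-d}$. Indeed, it contains a scaled copy $(1-\lambda)\nu_0+\lambda\mathcal P$ of $\mathcal P$. Choose $J\asymp\tau^{-d}$ points of $\mathcal M$ that are $\tau$-separated, with $J$ even. The Gilbert–Varshamov bound gives $e^{cJ}$ subsets of size $J/2$ with pairwise symmetric differences at least $J/4$. The uniform measures on these subsets are $c\tau$-separated in $W_1$. So each Hölder image is nowhere dense.

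For a parametric source the images have finite upper box dimension. A nonempty open subset of $\mathcal P^\infty$ contains affine cubes of arbitrarily large dimension, on which $W_1$ is given by a norm. So the images are also nowhere dense in the Baire space $\mathcal P^\infty$. ∎

### A.2 Proof of Theorem 3.1

**Compactness.** Every sampler is $D$-Lipschitz for $W_2$, so the laws of $\zeta^N$ are tight. Jensen's inequality gives
$$\mathbb E\int_0^1|\dot\zeta^N_t|_{W_2}^2\,dt\le\mathbb E\frac1N\sum_i|B_i|^2\longrightarrow\mathbb E_\Pi W_2^2(\mu,\nu).$$
Let $\zeta$ be a subsequential limit, or an $\infty$-sampler. Then $\zeta$ is $D$-Lipschitz, has the one-time marginals of $\gamma$, and satisfies
$$\mathbb E\int_0^1|\dot\zeta_t|^2_{W_2}\,dt\le\mathbb E_\Pi W_2^2(\mu,\nu). \tag{5}$$
This follows from lower semicontinuity in the first case and from Jensen's inequality in the second.

Suppose that $(\zeta_0,\zeta_1)\sim\Pi$. The action of a curve is at least the squared distance between its endpoints, so (5) forces equality almost surely. Then $\zeta$ is the unique constant-speed geodesic between its endpoints, and it has the law of $\gamma$. Since $\zeta_0^N\to\mu$ in probability, all the conclusions follow. It remains to prove that $(\zeta_0,\zeta_1)\sim\Pi$.

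**Case (a).** This is immediate from the marginals.

**Case (b).** The sets $\mathcal C_j=\{(t,\gamma_t^{\mu,\nu_j}):t\in[0,1],\ \mu\in\mathcal S\}$ are compact, and they are disjoint over $t>0$. Almost surely $(t,\zeta_t)\in\bigcup_j\mathcal C_j$ for all rational $t$, and hence for all $t$. Since $(0,1]$ is connected, the index $j$ is constant on it.

So, for each $t>0$, the endpoint $\zeta_1$ is the same function of $\zeta_t$ as $\nu$ is of $\gamma_t$. Thus $(\zeta_t,\zeta_1)$ has the law of $(\gamma_t,\nu)$. Let $t\to0$. This argument used only continuity and the one-time marginals.

**Case (c).** Fix an integer $D\ge\operatorname{diam}\mathcal M$. Let $u(\mathbb P_1)$ be the largest Prokhorov distance between $\mathbb P_0\otimes\mathbb P_1$ and the law of $(\zeta_0,\zeta_1)$, over all $D$-Lipschitz processes with the one-time marginals of $\gamma$.

These marginals depend continuously on $\mathbb P_1$, and the laws of $D$-Lipschitz processes form a compact set. Hence $u$ is upper semicontinuous. By case (b) and Lemma A.2, $u$ vanishes on a dense set. Its zero set is therefore a dense $G_\delta$. Intersect these sets over $D$. ∎

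## Appendix B. Leaving the Source Family

### B.1 A normal coordinate

**Lemma B.1.** *There is a smooth $F:\mathsf H\to\mathsf H$, with bounded first and second derivatives, such that for $\theta\in\Theta$*
$$F(\mu_\theta)=0,\qquad\ker\mathsf P_\theta=\mathcal T_\theta,\qquad(I-\mathsf P_\theta)\mathsf H\subset\mathcal T_\theta .$$

*Proof.* On a compact neighborhood of $\Theta$, the unit secants and unit tangents of $\theta\mapsto\mu_\theta$ form a compact subset of $\mathsf H\setminus\{0\}$. A linear map $L$ that records sufficiently many Laplace eigencoefficients vanishes nowhere on this set. So $\theta\mapsto L\mu_\theta$ is an embedding near $\Theta$.

Let $p$ be the parameter of the nearest-point projection on a tubular neighborhood of its image. Let $\chi$ be a smooth cutoff supported there and equal to one near $L\mathcal S$. Set
$$F(\rho)=\rho-\chi(L\rho)\,\mu_{p(L\rho)} .$$
Then $F(\mu_\theta)=0$ near $\Theta$, and differentiating in $\theta$ gives $\mathcal T_\theta\subset\ker\mathsf P_\theta$. The formula shows that $I-\mathsf P_\theta$ has range in $\mathcal T_\theta$, which gives the reverse inclusion. ∎

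Let $u_{\theta,l}$ be the smooth mean-zero solution of $-\operatorname{div}(\mu_\theta\nabla u_{\theta,l})=\partial_l\mu_\theta$. For McCann fields we have
$$\mathsf P_\theta\eta_{\theta,\nu}=\mathsf P_\theta\eta_{\theta,\nu'}\ \Longrightarrow\ \nu=\exp\Big(b_{\theta,\nu'}+\sum_l\alpha_l\nabla u_{\theta,l}\Big)_\#\mu_\theta \tag{6}$$
for some $\alpha\in\mathbb R^k$ with $|\alpha|\le C$.

To see this, write $\eta_{\theta,\nu}-\eta_{\theta,\nu'}=\sum_l\alpha_l\partial_l\mu_\theta$. Then $b_{\theta,\nu}-b_{\theta,\nu'}-\sum_l\alpha_l\nabla u_{\theta,l}$ is the gradient of a Lipschitz function, and its product with $\mu_\theta$ is divergence free. Testing against that function shows that the gradient vanishes.

### B.2 Proof of Theorem 3.2

**General position.** The pairs $(\nu,\nu')$ for which the left side of (6) holds for some $\theta\in\Theta$ form a closed set. For fixed $\nu'$, (3), (4) and (6) place $\nu$ in a countable union of Hölder images of bounded subsets of $\mathbb R^{2k}$. The argument of Lemma A.2 now applies.

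**Part (i).** Put
$$U_t^N(z)=\mathbb E\Big[\tfrac d{dt}\hat X_t\ \Big|\ X_t=z\Big]\in\mathsf H .$$
The derivative of an empirical measure is linear in the particle velocities. Hence $\dot\zeta^N_t=U^N_t(Z_t)$ for almost every $t$. Since $Z_t$ has the law of $X_t$, the derivative $\frac d{dt}A^N_t$ has the law of
$$\mathbb E\Big[\tfrac d{dt}\big(g(t)/t\big)\ \Big|\ X_t\Big],\qquad g(t)=F(\hat X_t).$$
The particles of $X_t$ follow geodesics of speed at most $D$, so $\|g''\|\le C$. Moreover
$$\frac d{dt}\frac{g(t)}t=\frac1{t^2}\Big(-g(0)+\int_0^t\tau g''(\tau)\,d\tau\Big),$$
and
$$\mathbb E\|g(0)\|\le C\,\mathbb E\|\hat X_0-\mu_\theta\|\le C/\sqrt N .$$
Jensen's inequality gives $\mathbb E\|\frac d{dt}A_t^N\|\le C+C/(t^2\sqrt N)$. Integration yields (1).

For $N=\infty$ we have $\dot\zeta_t=\mathbb E[\dot\gamma_t\mid\gamma_t=\rho]$ evaluated at $\rho=\zeta_t$. The same proof works with $g(t)=F(\gamma_t)$ and $g(0)=0$.

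**Part (ii).** By (1), $A_t^\infty$ converges in $L^1$ to some $A$ as $t\to0$. The pair $(\zeta_t,A^\infty_t)$ has the law of $(\gamma_t,F(\gamma_t)/t)$, which converges to $(\mu_\theta,\mathsf P_\theta\eta_{\theta,\nu})$. So $(\zeta_0,A)$ has the law of this last pair.

For a Wasserstein flow, $A$ is a function of $\zeta_0$. Hence $\mathsf P_\theta\eta_{\theta,\nu}$ is almost surely a function of $\theta$. By Fubini's theorem there is a $\theta$ for which it is constant for $\mathbb P_1$-almost every $\nu$. Now apply (6), whose right side is Lipschitz in $\alpha$ for $W_2$.

**Part (iii).** The map $(\theta,\nu)\mapsto(\theta,\mathsf P_\theta\eta_{\theta,\nu})$ is continuous on the compact set $\Theta\times K$. It is injective, by general position or, when $k=0$, by (6). Dugundji's extension theorem gives a continuous $\Lambda:\Theta\times\mathsf H\to\mathcal P$ with
$$\Lambda(\theta,\mathsf P_\theta\eta_{\theta,\nu})=\nu\qquad\text{on }\Theta\times K.$$

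For fixed $t$, Theorem 3.1 gives $(\theta,\zeta_1^N,A_t^N)\Rightarrow(\theta,\nu,F(\gamma_t)/t)$. The limit tends to $(\theta,\nu,\mathsf P_\theta\eta_{\theta,\nu})$ as $t\to0$. By (1), $\limsup_N\mathbb E\|A^N_t-A^N_{t_N}\|\le Ct$. The approximation theorem for weak convergence [19, Theorem 3.2] yields
$$(\theta,\zeta_1^N,A^N_{t_N})\Rightarrow(\theta,\nu,\mathsf P_\theta\eta_{\theta,\nu}). \tag{7}$$
The claim follows from the continuity of $\Lambda$. ∎

## Appendix C. The Gaussian Layer

In C.1 and C.2 we fix $s>0$ and put $t=s/\sqrt N$. We also set $\theta'=\theta+t\,a(\theta,\nu)$, and define the finite measure
$$\mathsf T^N_{\theta,\nu}(dz)=\ell_{\theta,\nu}\big(s,\sqrt N(\hat z-\mu_\theta)\big)\,\mu_\theta^{\otimes N}(dz).$$
The functions $h^\perp_{\theta,\nu}$ are centered and uniformly bounded. So the total mass of $\mathsf T^N_{\theta,\nu}$ is $1+O(t)$, uniformly in $(\theta,\nu)$.

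### C.1 Local asymptotic normality of the training cloud

**Lemma C.1.** *For each $(\theta,\nu)$ in the support of $\Pi$, the total variation distance between $\operatorname{Law}(X_t\mid\theta,\nu)$ and $\mathsf T^N_{\theta',\nu}$ tends to zero.*

*Proof.* Write $\mu=\mu_\theta$.

*Step 1: an expansion.* Let $\rho_t$ be a family of positive probability densities, with uniformly bounded derivatives in $(t,x)$, such that $\rho_0=\mu$ and $\partial_t\rho_t|_{t=0}=f\mu$. Then
$$\log(\rho_t/\mu)=tf+t^2e+O(t^3),$$
where $e$ is bounded in $H^q$. Conservation of mass gives $\int f\,d\mu=0$ and $\int e\,d\mu=-\frac12\|f\|_\theta^2$. For every $z\in\mathcal M^N$, with $\xi=\sqrt N(\hat z-\mu)$, we obtain
$$\sum_i\log\frac{\rho_t}\mu(z_i)=s\langle\xi,f\rangle-\frac{s^2}2\|f\|_\theta^2+O\Big(\frac{1+\|\xi\|}{\sqrt N}\Big). \tag{8}$$

*Step 2: the Jacobian.* Fix $\omega$ and consider the map $X\mapsto X_t$ on $\mathcal M^N$. Let $e_t=\exp(tb^N(\cdot\,;X))$, with the argument $X$ frozen. By (R2), $e_t$ is a diffeomorphism of $\mathcal M$ for large $N$.

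The differential of $X\mapsto X_t$ is $\mathcal D+\mathcal E$. Here $\mathcal D$ is block diagonal with blocks $De_t(x_i)$, whose inverses are uniformly bounded. By (R3), each of the $N^2$ blocks of $\mathcal E$ is $O(t/N)$. So the trace and the Frobenius norm of $\mathcal D^{-1}\mathcal E$ are both $O(t)$, and
$$\operatorname{Jac}(X\mapsto X_t)=e^{O(t)}\prod_i\operatorname{Jac}e_t(x_i).$$
The map is a local diffeomorphism of a closed connected manifold and is homotopic to the identity. It is therefore a diffeomorphism. The density of $X_t$ given $\omega$, evaluated at $z=X_t$, is
$$e^{O(t)}\prod_i\rho_t(z_i),\qquad\rho_t=(e_t)_\#\mu .$$

*Step 3: the likelihood.* We have $\|\xi\|\le\sqrt N\|\hat X_0-\mu\|+Cs$, which is bounded in probability. Apply (8) pathwise with $f=-\operatorname{div}(\mu b^N)/\mu$. By (R2) and interpolation, $f\to h_{\theta,\nu}$ in $H^q$ in probability. The log-density of $X_t$ given $\omega$, relative to $\mu^{\otimes N}$, is therefore
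$$s\langle\xi,h_{\theta,\nu}\rangle-\tfrac{s^2}2\|h_{\theta,\nu}\|_\theta^2+o_P(1). \tag{9}$$

Now apply (8) to $\rho_t=\mu_{\theta+ta}$, for which $f=a\cdot\sigma_\theta$. We have $\sqrt N(\mu_{\theta'}-\mu)\to s(a\cdot\sigma_\theta)\mu$, and this limit annihilates $h^\perp_{\theta,\nu}$. By (R1), the log-density of $\mathsf T^N_{\theta',\nu}$ relative to $\mu^{\otimes N}$, at the same point, is
$$s\langle\xi,a\cdot\sigma_\theta\rangle-\tfrac{s^2}2\|a\cdot\sigma_\theta\|_\theta^2+s\langle\xi,h^\perp_{\theta,\nu}\rangle-\tfrac{s^2}2\|h^\perp_{\theta,\nu}\|_\theta^2+o_P(1).$$
By orthogonality this equals (9).

*Step 4: total variation.* Let $\mathsf Q$ be the conditional law of $(\omega,X_t)$, and let $\mathsf T=\operatorname{Law}(\omega)\otimes\mathsf T^N_{\theta',\nu}$. We have shown that $d\mathsf T/d\mathsf Q\to1$ in $\mathsf Q$-probability. The mass $|\mathsf T|$ tends to one. Hence
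$$\|\mathsf Q-\mathsf T\|_{TV}=2\int\Big(1-\frac{d\mathsf T}{d\mathsf Q}\Big)_+d\mathsf Q+|\mathsf T|-1\to0 .$$
Integrating out $\omega$ proves the lemma. ∎

### C.2 The marginal velocity

Let $\hat\theta(\rho)$ be a Borel minimizer of $\|\rho-\mu_\vartheta\|$ over $\vartheta\in\Theta$. Define
$$M_N(s,\rho)=m_{\hat\theta(\rho)}\big(s,\sqrt N(\rho-\mu_{\hat\theta(\rho)})\big).$$

**Lemma C.2.** *Suppose that $\int w(\theta,\cdot)\,d\mathbb P_1>0$, that $\theta_N\to\theta$ in $\Theta$, and that $\|\rho_N-\mu_{\theta_N}\|=O(N^{-1/2})$. Then*
$$M_N(s,\rho_N)-m_{\theta_N}\big(s,\sqrt N(\rho_N-\mu_{\theta_N})\big)\to0 .$$

*Proof.* The parametrization is bi-Lipschitz on $\Theta$, so $\hat\theta(\rho_N)-\theta_N=O(N^{-1/2})$. The two $\mathsf H$-valued arguments of $m$ are thus bounded, and they differ by an element of $\mathcal T_\theta$ plus $o(1)$. By (R0) and (R1), $m_\vartheta(s,\cdot)\to m_\theta(s,\cdot)$ uniformly on bounded sets as $\vartheta\to\theta$. Finally, $m_\theta(s,\cdot)$ is Lipschitz and invariant under $\mathcal T_\theta$. ∎

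The positivity condition holds for $\mathbb P_0$-almost every $\theta$. So the lemma also holds in probability, for random sequences whose rescaled distance is bounded in probability.

**Lemma C.3.** $\ \mathbb E\|U^N_t(X_t)-M_N(s,\hat X_t)\|\to0$.

*Proof.* By (R1), $a(\cdot,\nu)$ is uniformly Lipschitz, and we extend it to $\mathbb R^k$. The map $\theta\mapsto\theta'$ is then bi-Lipschitz with Jacobian $1+O(t)$. Since $w$ is uniformly continuous, the law of $(\theta',\nu)$ converges to $\Pi$ in total variation. By Lemma C.1 and dominated convergence, the law of $(\theta',\nu,X_t)$ is within $o(1)$ in total variation of
$$\mathsf R_N=w(\vartheta,\nu)\,d\vartheta\,\mathbb P_1(d\nu)\,\mathsf T^N_{\vartheta,\nu}(dz).$$
Under $\mathsf R_N$, the conditional mean of $\eta_{\vartheta,\nu}$ given $(\vartheta,z)$ is exactly $m_\vartheta(s,\sqrt N(\hat z-\mu_\vartheta))$.

Consistency gives $\frac d{dt}\hat X_t-\eta_{\theta',\nu}\to0$ in probability. Combining this with Lemma C.2, we find, uniformly over Borel maps $\psi:\mathcal M^N\to\mathsf H$ with $\|\psi\|\le1$,
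$$\begin{aligned}
\mathbb E\big(\psi(X_t),\,U_t^N(X_t)-M_N(s,\hat X_t)\big)_{\mathsf H}
&=\mathbb E\big(\psi(X_t),\,\eta_{\theta',\nu}-m_{\theta'}(s,\sqrt N(\hat X_t-\mu_{\theta'}))\big)_{\mathsf H}+o(1)\\
&=o(1).
\end{aligned}$$
The last step holds because the integrand is bounded and its integral under $\mathsf R_N$ is zero. Take $\psi$ to be the unit vector in the direction of $U_t^N-M_N$. ∎

### C.3 Proof of Theorem 3.3

**Part (i).** For almost every $s$ we have
$$\partial_s\xi^N_s=U^N_{s/\sqrt N}(Z_{s/\sqrt N}),$$
and the right side is bounded. Hence $\sup_{s\le S}\|\xi_s^N\|\le\|\xi_0^N\|+CS$ is bounded in probability.

Since $Z_t$ has the law of $X_t$, Lemma C.3 holds with $Z_t$ in place of $X_t$. Lemma C.2, with $\theta_N=\theta$, then replaces $M_N$ by $m_\theta(s,\xi_s^N)$. Bounded convergence gives
$$\mathbb E\int_0^S\big\|\partial_s\xi_s^N-m_\theta(s,\xi^N_s)\big\|\,ds\to0 .$$
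The function $m_\theta(s,\cdot)$ is $CS$-Lipschitz for $s\le S$, so Grönwall's inequality proves (i).

**Part (ii).** The central limit theorem in $\mathsf H$, applied conditionally on $\theta$, gives $(\theta,\xi_0^N)\Rightarrow(\theta,G)$. Taylor's formula gives
$$A^N_{s/\sqrt N}=\mathsf P_\theta\xi_s^N/s+o_P(1).$$
By (i), these variables converge in law to
$$\bar A_s:=\mathsf P_\theta\Xi_\theta(s,G)/s,$$
jointly with $(\theta,\xi^N_0)$ and for any finite set of values of $s$.

Passing to the limit in (1) yields $\mathbb E\|\bar A_{s'}-\bar A_s\|\le C/s$ for $s'>s$. So $\bar A_s$ converges in $L^1$ to some $\bar A_\infty$, and we set $\Psi=\Lambda(\theta,\bar A_\infty)$. For $\tau\in\mathcal T_\theta$ we have $\Xi_\theta(s,G+\tau)=\Xi_\theta(s,G)+\tau$. Hence $\bar A_s$ and $\Psi$ depend on $G$ only modulo $\mathcal T_\theta$.

Take $t_N=N^{-1/4}$. By (1), $\limsup_N\mathbb E\|A^N_{t_N}-A^N_{s/\sqrt N}\|\le C/s$. Applying [19, Theorem 3.2] once more gives
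$$(\theta,\xi_0^N,A^N_{t_N})\Rightarrow(\theta,G,\bar A_\infty).$$
Theorem 3.2(iii) completes the proof. Comparison with (7) also shows that $\bar A_\infty=\mathsf P_\theta\eta_{\theta,\Psi}$ almost surely, as used in Corollary 4.2. ∎

## Appendix D. Proof of Proposition 4.1

**(a)** The population rule is optimal by definition. For the other rules, fix $(\mu,\nu)$ and let $\pi_N$ be the empirical optimal plan with regularization $\varepsilon_N\ge0$.

Partition $\mathcal M$ into $J$ cells of diameter at most $\delta$. The block approximation [20] of an unregularized optimal plan changes its cost by at most $C\delta$. Its entropy relative to the product of the marginals is at most $\log J$. So the cost of $\pi_N$ exceeds the empirical optimum by at most $C\delta+\varepsilon_N\log J$. Therefore $\pi_N$ converges almost surely to the unique optimal plan between $\mu$ and $\nu$.

That plan gives no mass to the cut locus [8], so $\log_xy$ is continuous at almost every point of it. Approximating $b_{\mu,\nu}$ in $L^1(\mu)$ by continuous fields and using the law of large numbers, we obtain
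$$\int|\log_xy-b_{\mu,\nu}(x)|\,d\pi_N\to0 .$$
This integral bounds the average error of the assignment and barycentric rules, and the conditional mean error of the sampled rule. Bounded convergence finishes the proof.

**(b)** Let $c$ be a Lipschitz cost. The transform
$$g\mapsto-\varepsilon\log\int e^{(g(y)-c(\cdot,y))/\varepsilon}\,d\nu(y)$$
is a strict contraction for the oscillation seminorm, uniformly in $\nu$, by Birkhoff's theorem. On functions with Lipschitz constant at most that of $c$, it is also uniformly Lipschitz in $\nu$ for $W_1$. The same holds with the two marginals exchanged. Comparing fixed points gives the known estimate (see [21])
$$\operatorname{osc}(g_{\mu,\nu}-g_{\mu',\nu'})\le C\big(W_1(\mu,\mu')+W_1(\nu,\nu')\big). \tag{10}$$
The entropic field is
$$b_{\mu,\nu}(x)=\frac{\int-\nabla_xc(x,y)\,e^{(g_{\mu,\nu}(y)-c(x,y))/\varepsilon}\,d\nu(y)}{\int e^{(g_{\mu,\nu}(y)-c(x,y))/\varepsilon}\,d\nu(y)}, \tag{11}$$
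where $-\nabla_xc$ is a Borel choice of $\log_xy$ for the geodesic cost. The rule is this formula evaluated at the two empirical measures.

By (10), replacing the empirical potential by $g_{\mu,\nu}$ changes $B_i$ by $o(1)$, uniformly in $i$. Given $x_i$, what remains is a ratio of averages of bounded iid variables, with denominator bounded below. This proves consistency.

If $c$ is smooth, (10) and (11) show that $b_{\mu,\nu}$ is bounded in every $C^l$. They also show that it is Lipschitz from $(\mathcal P^2,W_1)$ to every $C^l$. This gives (R1) and (R2). Moving one particle by $\delta$ moves $\hat X$ by at most $\delta/N$ in $W_1$. The empirical potentials are smooth in $X$, by the implicit function theorem for the strictly concave dual problem modulo constants. This gives (R3).

**(c)** On flat tori and round spheres, the optimal maps between smooth positive densities are smooth diffeomorphisms that avoid the cut locus. The estimates are uniform on compact subsets of $\mathcal P^\infty$ [22, 23]. Together with uniqueness, they make the potentials continuous in $(\mu,\nu)$ in every $C^l$.

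The linearized Monge–Ampère operator is elliptic and is invertible modulo constants. So the implicit function theorem makes this dependence locally Lipschitz, which is (R1). Conditions (R2) and (R3) hold because $b^N=b_{\theta,\nu}$ does not depend on $X$. ∎
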